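# The Optimal Combination of Sampling and Correlated Noise for Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training can reduce its noise in two ways: by sampling the batches at random, and by correlating the noise over time. Many combinations of the two have been proposed, but the smallest error that a combination can reach was unknown. This paper determines it. Consider $T$ steps, an average of $k$ uses per example, and $(\varepsilon,\delta)$-privacy with $\varepsilon\le1$ and small $\delta$. We minimize the mean squared error of the running gradient sums over all Gaussian noise covariances and all data-independent samplers with equal expected batch sizes. The minimum is of order
$$\ln T+\ln(1/\delta)\left(\ln\ln T+k^2/\varepsilon^2\right).$$
For fixed $k$ and $\varepsilon$, it equals $(1+o(1))\,\pi^{-2}\left(\tfrac12\ln T+\ln(1/\delta)\ln\ln T\right)$. Both statements are attained by *random allocation*, which places each example in a uniformly random set of $k$ steps, together with an explicit noise process.

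## 1 Introduction

A private training algorithm has to answer two questions: which examples enter which batch, and what noise is added to the gradients? DP-SGD (Abadi et al., 2016) draws random batches and adds independent noise. It benefits from the fact that an observer does not know when an example was used. *Matrix mechanisms* (Kairouz et al., 2021; Denisov et al., 2022) add correlated noise, most of which cancels when the gradients are summed. Their standard error measure is the variance of the noise in these running sums.

Each question has been studied separately. Without random batches, and with one use per example, the optimal error is $(1+o(1))\pi^{-2}\ln^2T$ times the variance of the Gaussian mechanism (Fichtenberger et al., 2023; Henzinger et al., 2023). For independent noise, Dong and Özgür (2026) ask which sampler is best. In the limits of very small and very large noise, their answer is random allocation (Chua et al., 2025; Feldman and Shenfeld, 2025; Dong et al., 2025).

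Less is known about the combination. The privacy of specific pairs of a sampler and a covariance can be evaluated numerically (Choquette-Choo et al., 2025; Schuchardt and Kalinin, 2026; see also McKenna and Ganesh, 2026). The best asymptotic guarantee that we know of is due to Choquette-Choo et al. (2024). Their analysis of the binary tree mechanism on shuffled data gives an error of $O(\varepsilon^{-2}\ln T\,\ln(1/\delta)\ln\ln(1/\delta))$. We know of no earlier matching lower bound over all samplers and all covariances.

We solve the joint problem. For $k=1$, $\varepsilon=1$ and $\delta=T^{-2}$, the results compare as follows.

| Method | Error |
|---|---|
| Best correlated noise, fixed batches | $\Theta(\ln^3T)$ |
| Binary tree, shuffled batches | $O(\ln^2T\,\ln\ln T)$ |
| This paper, upper and lower bound | $(2/\pi^2+o(1))\ln T\,\ln\ln T$ |

In short, the contributions are:

- a noise process for random allocation that improves the best known error and is private against adaptively chosen gradients;
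- a matching lower bound for all samplers and covariances, with the sharp constant when $k$ and $\varepsilon$ are fixed.

Section 2 fixes the model and collects standard tools. Section 3 explains which samplers are compared. Section 4 constructs the noise, and Section 5 states and proves the theorem. Limitations and open questions follow in Section 6.

## 2 Preliminaries

We write $[T]=\{1,\dots,T\}$, $U=\ln T$ and $\Lambda=\ln(1/\delta)$. The proofs use a small parameter $h\in(0,1/10]$. Constants in $O(\cdot)$ are absolute, and constants in $O_h(\cdot)$ depend only on $h$. We take $T$ larger than a threshold that depends only on $h$.

### 2.1 Samplers and noise

A *sampler* assigns a random vector $b^i\in\{0,1\}^T$ to each of $n$ examples, where $b^i_t=1$ means that example $i$ is used in step $t$. These vectors may depend on each other, but not on the data.

The *noise* $W_1,\dots,W_T\in\mathbb R^d$ is centered Gaussian and independent of the sampler. Its $d$ coordinates are independent, and each has the same positive definite $T\times T$ covariance matrix. A *design* consists of a sampler and such a matrix. On a dataset $D=(D_1,\dots,D_n)$, it releases
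$$Y_t=\sum_{i=1}^n b^i_t\,g_t(D_i;Y_1,\dots,Y_{t-1})+W_t,\qquad t\in[T],$$
where the gradients satisfy $\|g_t\|_2\le1$.

#### Example of a design

DP-SGD takes all $b^i_t$ independent with mean $k/T$, and its covariance is a multiple of the identity.

### 2.2 Privacy and error

Two distributions $P$ and $Q$ are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. As usual for matrix mechanisms, two datasets are *adjacent* if one arises from the other by replacing an example with a blank one, whose gradient is zero. A design is *$(\varepsilon,\delta)$-private* if adjacent datasets give $(\varepsilon,\delta)$-close outputs, for every $d$ and all functions $g_t$.

Let $S_t$ be one coordinate of $W_1+\dots+W_t$. The two common error measures are
$$\mathrm{err}_{\rm avg}=\frac1T\sum_{t=1}^T\operatorname{Var}S_t\qquad\text{and}\qquad \mathrm{err}_{\max}=\max_{t\in[T]}\operatorname{Var}S_t .$$
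We bound the first from below and the second from above, so all results apply to both.

### 2.3 Gaussian inequalities

Let $\bar\Phi$ be the standard normal upper tail. Comparing densities shows, for $\zeta,\mu\ge0$, that
$$\bar\Phi(\zeta+\mu)\le\bar\Phi(\zeta)e^{-\zeta\mu-\mu^2/2},\qquad \bar\Phi(\zeta-\mu)\ge\bar\Phi(\zeta)\left(1+\zeta\min\{\mu,\zeta\}\right),\tag{1}$$
and
$$\bar\Phi(\zeta)\ge e^{-1-(\zeta+1)^2/2}.\tag{2}$$
In particular, $\bar\Phi(\zeta)\ge e^{-3\zeta^2}$ for $\zeta\ge1$.

*Kahane's inequality* (Kahane, 1985) concerns centered Gaussian vectors $G,G'$ with $\mathbb E G_sG_t\le\mathbb EG'_sG'_t$ for all $s,t$. For weights $p_t\ge0$ and any convex Lipschitz function $\psi$, it states that
$$\mathbb E\,\psi\Big(\sum_tp_te^{G_t-\frac12\mathbb EG_t^2}\Big)\le\mathbb E\,\psi\Big(\sum_tp_te^{G'_t-\frac12\mathbb E(G'_t)^2}\Big).\tag{3}$$

Finally, a continuous martingale $M$ with total quadratic variation $\langle M\rangle$ satisfies (Revuz and Yor, 1999, Chapter IV)
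$$\mathbb P\left(\sup_s|M(s)-M(0)|\ge a,\ \langle M\rangle\le q\right)\le2e^{-a^2/(2q)}.\tag{4}$$

### 2.4 Exponential kernels

For a *scale* $x\in[0,U]$, put $\lambda_x=e^x/T\le1$, and let $r_x\in(0,1)$ solve $(1-r_x)/\sqrt{r_x}=\lambda_x$. Since $\lambda_x=2\sinh(\frac12\ln(1/r_x))$, we have
$$e^{-\lambda_x}\le r_x\le e^{-\lambda_x/2},\qquad\sum_{s\in\mathbb Z}r_x^{2|s|}\le4Te^{-x}.\tag{5}$$
The kernel $s\mapsto r_x^{|s|}$ has the positive Fourier transform $P_x(\omega)=(1-r_x^2)/|1-r_xe^{i\omega}|^2$.

For a frequency $\omega\ne0$ in $[-\pi,\pi]$, write $w=|1-e^{i\omega}|$ and $y=\ln(Tw)$. The identity $|1-re^{i\omega}|^2=(1-r)^2+rw^2$ gives
$$wP_x(\omega)=\sqrt{1+\lambda_x^2/4}\;\operatorname{sech}(y-x).\tag{6}$$
We will use that $\int_{\mathbb R}\operatorname{sech}=\pi$ and that $\ln\operatorname{sech}$ is $1$-Lipschitz.

## 3 Conditions on the sampler

A small error is only meaningful if the sampler makes proper use of the data. Two conditions ensure this. Both concern the vector $b=b^I$ of an example with an independent, uniformly random index $I$. We write $|b|_G=\sum_{t\in G}b_t$ and $|b|=|b|_{[T]}$.

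### 3.1 Even samplers

A sampler is *$k$-even* if every batch has expected size $nk/T$. Equivalently, $\mathbb Eb_t=k/T$ for all $t$. This rules out, for instance, postponing all data to the last step.

#### Examples of even samplers

Poisson sampling, uniformly drawn batches of fixed size, and random allocation are even. So are $k$ passes with equal batch sizes, whether the data is shuffled or not.

### 3.2 A trivial solution

Evenness alone leaves a loophole when $\delta\ge k/T$. Suppose that $k/\delta$ is an integer. Select each example independently with probability $\delta$, use it in $k/\delta$ random steps, and discard all others. This sampler is $k$-even. It is private with arbitrarily little noise, although it exposes every example that it uses. Note that it has $\delta\,\mathbb E|b|^2=k^2$.

### 3.3 Admissible samplers

We call a $k$-even sampler *$\kappa$-admissible* if
$$\delta\,\mathbb E|b|^2\le\kappa k^2.\tag{7}$$
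By Section 3.2, a lower bound needs some $\kappa<1$. The condition implies $\delta\le\kappa$, and it is equivalent to this when every example is used exactly $k$ times.

Because $|b|^2\le T|b|$, **every** $k$-even sampler is $\kappa$-admissible when $\delta\le\kappa k/T$. This includes the customary regime $\delta\ll1/n$ whenever the expected batch size is at least one.

## 4 Random allocation with correlated noise

Under random allocation, each example independently receives a uniformly random set of $k$ steps. The noise will be built from the kernels of Section 2.4. At scale $x$, an example can hide in about $e^x$ distinct places, so finer scales can be released more precisely.

### 4.1 Precision per scale

Put $\varepsilon_1=\varepsilon/k$, $\gamma=h^2/16$ and $z=\sqrt{2\ln(75k/(h^3\delta))}$. Define an increasing function $v$ on $(0,\infty)$ by
$$\frac1{v(x)}=\frac{(1+z/\sqrt x)^2}{2(1-h)^2}+\frac{700z^2}{\gamma\varepsilon_1^2}\,e^{-\gamma x/2},\tag{8}$$
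and let $V(x)=\int_0^xv$.

**Lemma 1.** *For all $x>0$,*
$$z\sqrt{V(x)}+\tfrac12V(x)\le(1-h)x.\tag{9}$$
*Moreover,*
$$\int_0^\infty e^{-\gamma x}v(x)\,dx\le\frac{\varepsilon_1^2}{350z^2}.\tag{10}$$

*Proof.* Let $s=\sqrt{z^2+2x}$ and $V_0(x)=(s-z)^2$, so that $z\sqrt{V_0}+V_0/2=x$. Using $s\le z+\sqrt{2x}$,
$$\frac1{V_0'(x)}=\frac{s(s+z)}{4x}\le\frac{2z^2+2x+z\sqrt{2x}}{4x}\le\frac{(1+z/\sqrt x)^2}2 .$$
The first term of (8) thus gives $V\le(1-h)^2V_0$, which implies (9). The second term gives (10). ∎

### 4.2 The noise process

Let $J=\lceil U/h\rceil$ and $x_j=jU/J$, so the spacing lies in $[h/2,h]$. Write $r_j=r_{x_j}$ and $\Delta_j=V(x_j)-V(x_{j-1})$. Define a kernel and its Fourier transform by
$$K(s)=\sum_{j=1}^J\Delta_jr_j^{|s|},\qquad f(\omega)=\sum_{j=1}^J\Delta_jP_{x_j}(\omega).$$

**Lemma 2.** *There is a rational function $c(\xi)=\sum_{m\ge0}c_m\xi^m$, without zeros or poles in the closed unit disc, such that $|c(e^{i\omega})|^2=f(\omega)$. The sequence $(c_m)$ is a positive combination of the sequences $(r_j^m)$.*

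*Proof.* As a function of $\cos\omega$, $f$ is a positive combination of the terms $1/(\bar r_j-\cos\omega)$, where $\bar r=(r+1/r)/2$. It has a zero between any two consecutive poles. Its numerator has degree $J-1$, so there are no other zeros. Write them as $\bar\rho_j$ with $r_j>\rho_j>r_{j+1}$. Then $f=|c(e^{i\omega})|^2$ for
$$c(\xi)=c_0\,\frac{\prod_{j<J}(1-\rho_j\xi)}{\prod_{j\le J}(1-r_j\xi)}$$
and some $c_0>0$. In the partial fraction expansion, the coefficient of $1/(1-r_j\xi)$ is
$$c_0\prod_i(1-\rho_i/r_j)\Big/\prod_{i\ne j}(1-r_i/r_j).$$
Both products have exactly $j-1$ negative factors, so this coefficient is positive. ∎

Let $C$ be the lower triangular matrix with $C_{st}=c_{s-t}$ for $s\ge t$. Our noise is
$$W=C^{-1}Z,\tag{11}$$
with independent standard normal $Z_1,\dots,Z_T\in\mathbb R^d$. The matrix $C$ is a buffered linear Toeplitz matrix in the sense of Dvijotham et al. (2024). The noise can therefore be generated online from $J=O_h(\ln T)$ stored vectors. Since all $c_m$ are positive,
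$$(C^\top C)_{tt'}\le\sum_{m\ge0}c_mc_{m+|t-t'|}=K(t-t').\tag{12}$$

### 4.3 Adaptive gradients

The next lemma removes both the dimension and the adaptivity. Reductions of this kind for nonnegative $C$ are due to Choquette-Choo et al. (2024, 2025). We derive the version that we need from (3).

**Lemma 3.** *Let $p$ be a distribution on $[T]$. Let each $g_t$ be a function of $Z_1,\dots,Z_{t-1}$ with $\|g_t\|_2\le1$, and put*
$$L=\sum_tp_t\prod_{s=1}^T\exp\left(C_{st}\langle g_t,Z_s\rangle-\tfrac12C_{st}^2\|g_t\|^2\right).$$
*If $X$ is centered Gaussian with covariance $K(t-t')$, then every convex Lipschitz $\psi$ satisfies*
$$\mathbb E\psi(L)\le\mathbb E\psi\Big(\sum_tp_te^{X_t-K(0)/2}\Big).$$

*Proof.* Take fresh standard normal scalars $Z'_1,\dots,Z'_T$. For $s=T,T-1,\dots,1$ in turn, replace factor $s$ of every product by $\exp(C_{st}Z'_s-C_{st}^2/2)$.

To analyze replacement $s$, condition on $Z_1,\dots,Z_{s-1}$ and $Z'_{s+1},\dots,Z'_T$. As $C$ is lower triangular, this fixes all other factors and every $g_t$ with $C_{st}\ne0$. The covariance of the exponents then rises from $C_{st}C_{st'}\langle g_t,g_{t'}\rangle$ to $C_{st}C_{st'}$. By (3), the expectation of $\psi$ does not decrease.

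After all replacements, the exponents have covariance $C^\top C$. Apply (3) once more, using (12). ∎

## 5 Theorem and proof

Define
$$R=\frac1{\pi^2}\left(\frac12\ln T+\ln(1/\delta)\,\ln\ln T\right).$$

**Theorem (Main result).** *For every $\eta\in(0,1)$ there are positive constants $\kappa_\eta$, $B_\eta$ and $T_\eta$ with the following property. Let $T\ge T_\eta$, let $k$ be an integer with $1\le k\le T/2$, and let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/(2k)$.*

*(a) Random allocation with the noise (11), for a suitable $h=h(\eta)$, is $(\varepsilon,\delta)$-private and has*
$$\mathrm{err}_{\max}\le(1+\eta)R+B_\eta\,\frac{k^2\ln(1/\delta)}{\varepsilon^2}.$$

*(b) Every $(\varepsilon,\delta)$-private design with a $k$-even, $\kappa_\eta$-admissible sampler has*
$$\mathrm{err}_{\rm avg}\ge\max\left\{(1-\eta)R,\ 10^{-5}\,\frac{k^2\ln(1/\delta)}{\varepsilon^2}\right\}.$$

Taking $\eta=1/2$ determines the optimal error up to absolute constants. If $\delta=o(1/T)$ and $k/\varepsilon=o(\sqrt{\ln\ln T})$, the optimal error over all $k$-even samplers and all covariances is $(1+o(1))R$.

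We prove both parts with $O(h)$ in place of $\eta$ and with $\kappa=h^2/500$. The theorem follows by taking $h$ small.

### 5.1 Privacy of the design

#### Reduction to one participation

Draw the $k$ steps of the differing example one after another. Let $Q_i$ be the output distribution when the example contributes only in the first $i$ steps drawn. It suffices to show that $Q_{i-1}$ and $Q_i$ are $(\varepsilon_1,\delta/(ek))$-close. Chaining these $k$ comparisons makes $Q_0$ and $Q_k$ $(\varepsilon,\delta)$-close.

Closeness is preserved by averaging, so we may condition on the first $i-1$ steps drawn and on the steps of all other examples. The next step then has a distribution $p$ with $p_t\le2/T$.

Subtract the contributions of the conditioned participations from $Y$, and multiply by $C$. For every $t$, this is a bijection between the first $t$ outputs and the first $t$ transformed outputs. Under $Q_{i-1}$, the result is $Z$. An extra participation in step $t$ shifts entry $s$ by $C_{st}g_t$. Hence $dQ_i/dQ_{i-1}$ is the variable $L$ of Lemma 3, and we must show that
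$$\mathbb E(L-e^{\varepsilon_1})_+\le\frac{\delta}{ek}\qquad\text{and}\qquad\mathbb E(1-e^{\varepsilon_1}L)_+\le\frac\delta{ek}.\tag{13}$$
By Lemma 3, we may replace $L$ by $\sum_tp_te^{X_t-K(0)/2}$.

#### A martingale across the scales

This sum is a discrete Gaussian multiplicative chaos. We reveal it scale by scale and exclude unusually heavy regions, a standard technique in that theory (Kahane, 1985; Berestycki, 2017).

Let $X(s)\in\mathbb R^T$, for $0\le s\le V(U)$, be a continuous centered Gaussian process with independent increments and $X(0)=0$. During *phase $j$*, where $V(x_{j-1})<s\le V(x_j)$, let
$$d\langle X_t,X_{t'}\rangle=r_j^{|t-t'|}\,ds .$$
Each coordinate is a standard Brownian motion, and $X(V(U))$ has covariance $K(t-t')$. Define the martingales
$$M_t(s)=p_te^{X_t(s)-s/2},\qquad M_I=\sum_{t\in I}M_t,\qquad M=M_{[T]}.$$

For each $j$, cut $[T]$ into consecutive *$j$-blocks* of length $\lceil Te^{-x_j}\rceil$, where the last may be shorter. Every $j$-block $I$ has $p(I)\le4e^{-x_j}$. Put $\beta_j=4e^{-\gamma x_j}$. Let $A_1$ be the event that $M_I(s)\ge\beta_j$ for some $j$, some $j$-block $I$ and some $s\le V(x_j)$.

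#### No block becomes heavy

Fix $j$, and abbreviate $x=x_j$ and $V=V(x_j)$. For $q>0$, Jensen's inequality gives $\mathbb EM_I(V)^{1+q}\le p(I)^{1+q}e^{q(1+q)V/2}$. By Doob's inequality, the $j$-blocks contribute at most
$$\beta_j^{-1-q}(4e^{-x})^qe^{q(1+q)V/2}=\beta_j^{-1}e^{-q\Gamma+q^2V/2},\qquad\Gamma=(1-\gamma)x-V/2,$$
to $\mathbb P(A_1)$. By (9), we have $\Gamma\ge z\sqrt V+(h-\gamma)x$ and $V\le2x$. Choose $q=\Gamma/V$. The exponent becomes $-\Gamma^2/(2V)$, and
$$\frac{\Gamma^2}{2V}\ge\frac{z^2}2+\frac{(h-\gamma)^2x}4\ge\frac{z^2}2+2\gamma x .$$
Summing over $j$ and using $x_j\ge jh/2$ gives
$$\mathbb P(A_1)\le\tfrac14e^{-z^2/2}\sum_{j\ge1}e^{-\gamma jh/2}\le8h^{-3}e^{-z^2/2}.\tag{14}$$

#### The total mass stays close to one

Let $A_2$ be the event that $|\ln M|$ reaches $\varepsilon_1$. Let $\tau$ be the first time at which it does, or the final time otherwise.

Outside $A_1$, all $j$-blocks have mass at most $\beta_j$ during phase $j$. If $i$ full blocks lie between $t$ and $t'$, then $r_j^{|t-t'|}\le e^{-i/2}$ by (5). Therefore
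$$\frac{d\langle M\rangle}{ds}=\sum_{t,t'}M_tM_{t'}r_j^{|t-t'|}\le\Big(1+2\sum_{i\ge0}e^{-i/2}\Big)\beta_jM\le7\beta_jM .$$
Up to time $\tau$ we have $M\le e$. Outside $A_1$, inequality (10) thus gives
$$\langle M\rangle_\tau\le7e\sum_j\beta_j\Delta_j\le28e\int_0^\infty e^{-\gamma x}v(x)\,dx\le\frac{\varepsilon_1^2}{4z^2}.$$
On $A_2$ we have $|M(\tau)-1|\ge\varepsilon_1/2$. Applying (4) to the stopped martingale and adding (14) yields
$$\mathbb P(A_2)\le10h^{-3}e^{-z^2/2}=\frac{10\,\delta}{75k}\le\frac{\delta}{e^2k}.$$

With $L$ replaced by $M(V(U))$, both integrands in (13) vanish outside $A_2$. The second expectation is therefore at most $\mathbb P(A_2)$. By optional stopping, the first is at most $\mathbb E[M(\tau)\mathbf 1_{A_2}]\le e\,\mathbb P(A_2)$. This proves (13).

### 5.2 Error of the design

By (11), $\mathrm{err}_{\max}$ is the sum of the squares of the first $T$ coefficients of $1/((1-\xi)c(\xi))$. With $r=1-h/T$, write
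$$\frac1{(1-\xi)c(\xi)}=\frac{1-r\xi}{1-\xi}\cdot\frac1{(1-r\xi)c(\xi)} .$$
The first $T$ coefficients of the first factor have absolute sum at most $1+h$. Young's inequality and Parseval's identity give
$$\mathrm{err}_{\max}\le\frac{(1+h)^2}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|1-re^{i\omega}|^2f(\omega)}.\tag{15}$$
We have $|1-re^{i\omega}|^2\ge rw^2$, and (6) implies
$$wf(\omega)\ge e^{-h}\int_0^Uv(x)\operatorname{sech}(y-x)\,dx.\tag{16}$$
Fix $H=H(h)$ with $e^{-H}\le h$ and $\int_{-H}^H\operatorname{sech}\ge(1-h)\pi$. We split (15) into three ranges.

*Low frequencies, $y\le H+1$.* Restricting (16) to $x\in[1,2]$ gives $1/f=O_h(1/(Tv(1)))$. Also, $\frac1{2\pi}\int|1-re^{i\omega}|^{-2}d\omega=1/(1-r^2)\le T/h$. This range contributes $O_h(1/v(1))$.

*High frequencies, $y\ge U-H$.* Here $w\ge e^{-H}$. Restricting (16) to $x\in[U-1,U]$ shows that this range also contributes $O_h(1/v(1))$.

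*The remaining frequencies.* Here (16) gives $wf\ge e^{-h}(1-h)\pi\,v(y-H)$. For $\omega>0$ we have $d\omega/w=dy/\sqrt{1-w^2/4}$, with $w\le h$. Counting both signs of $\omega$, the contribution is at most
$$\frac{1+O(h)}{\pi^2}\int_1^U\frac{dx}{v(x)}\le\frac{1+O(h)}{\pi^2}\left(\frac U2+2z\sqrt U+\frac{z^2}2\ln U\right)+O_h\!\left(\frac{z^2}{\varepsilon_1^2}\right).$$

Since $1/v(1)=O_h(z^2/\varepsilon_1^2)$ and $2z\sqrt U\le hU+z^2/h$, we obtain
$$\mathrm{err}_{\max}\le\frac{1+O(h)}{\pi^2}\left(\frac U2+\frac{z^2}2\ln U\right)+O_h\!\left(\frac{k^2z^2}{\varepsilon^2}\right).$$
Finally, $z^2/2=\Lambda+\ln k+O_h(1)$, which is $O_h(\Lambda)$ because $\delta\le1/(2k)$. Moreover, $(\ln k+O_h(1))\ln U\le k^2+hU$ for large $T$. This proves part (a).

### 5.3 A test against every design

Now fix any design as in part (b), and write $\mathcal E=\mathrm{err}_{\rm avg}$. Take $d=1$. Compare the all-blank dataset with the one whose only nonblank example is in position $i$ and has constant gradient $1$. Averaging over $i$ gives
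$$\mathbb P(b+W\in A)\le e^\varepsilon\,\mathbb P(W\in A)+\delta\qquad\text{for all events }A\subseteq\mathbb R^T.\tag{17}$$
The sampler thus matters only through the single vector $b$.

For independent noise, thresholding the largest output is a known test (Chua et al., 2024). We instead threshold the largest of several linear statistics.

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_m\in\mathbb R^T$ be nonzero, let $\sigma_i^2=\operatorname{Var}\langle\varphi_i,W\rangle$, and let $\mu\ge0$. Suppose that, with probability at least $\alpha\ge4\delta$, some $i$ satisfies $\langle\varphi_i,b\rangle\ge\mu\sigma_i$. Define $\zeta\ge0$ by $\bar\Phi(\zeta)=2\delta/\alpha$. Then*
$$\zeta\mu+\mu^2/2\le1+\ln(2m/\alpha).$$

*Proof.* Let $A$ be the set of outputs $Y$ with $\langle\varphi_i,Y\rangle\ge(\zeta+\mu)\sigma_i$ for some $i$. Conditioning on $b$ gives $\mathbb P(b+W\in A)\ge\alpha\bar\Phi(\zeta)=2\delta$. A union bound and (1) give $\mathbb P(W\in A)\le(2m\delta/\alpha)e^{-\zeta\mu-\mu^2/2}$. Substitute both into (17). ∎

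### 5.4 The lower bound of order $k^2\Lambda/\varepsilon^2$

Choose $N\in(T/2,T]$ with $\sigma^2:=\operatorname{Var}S_N\le2\mathcal E$. Then $\mathbb E|b|_{[N]}\ge k/2$. Recall that $\delta\le\kappa\le1/500$.

Apply Lemma 4 to the indicator of $[N]$, with $\alpha=4\delta$. It shows that $|b|_{[N]}\ge2\sigma\sqrt\Lambda$ has probability less than $4\delta$. By Cauchy–Schwarz and (7),
$$\mathbb E\min\{|b|_{[N]},2\sigma\sqrt\Lambda\}\ge k/2-\sqrt{4\delta\,\mathbb E|b|^2}\ge k/4 .$$

Define $\theta$ by $\bar\Phi(\theta)=\sqrt\delta$. Then $\theta\ge1$, and (2) gives $\Lambda\le6\theta^2$. Hence $2\sqrt\Lambda\le5\theta$, so that $\mathbb E\min\{|b|_{[N]},\sigma\theta\}\ge k/20$.

Apply (17) to the event that the first $N$ outputs sum to at least $\sigma\theta$. With (1) and $\sqrt\delta\le\varepsilon$, this yields
$$\sqrt\delta\,\theta\cdot\frac k{20\sigma}\le(e^\varepsilon-1)\sqrt\delta+\delta\le3\varepsilon\sqrt\delta .$$
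Therefore $\mathcal E\ge\sigma^2/2\ge k^2\Lambda/(43200\,\varepsilon^2)$.

### 5.5 The lower bound $(1-O(h))R$

We may assume that $\mathcal E\le R$. This time, choose $N\in((1-h)T,T]$ with $\operatorname{Var}S_N\le\mathcal E/h$.

#### Every large set of steps is visited

Put $\alpha=\max\{4\delta,U^{-3}\}$. We claim that
$$\mathbb P(|b|_G\ge1)\ge\alpha\qquad\text{for all }G\subseteq[N]\text{ with }|G|\ge hN.\tag{18}$$
We have $\mathbb E|b|_G\ge hk/2$. By Cauchy–Schwarz and (7), the probability in (18) is at least $(hk/2)^2/\mathbb E|b|^2\ge4\delta$.

For the other bound, let $\delta'=\max\{13\delta,T^{-2}\}$ and define $\zeta'$ by $\bar\Phi(\zeta')=2\delta/\delta'$. Then $\zeta'\ge1$, and (2) gives $\Lambda\le3\zeta'^2+2U+\ln2$. Hence $\operatorname{Var}S_N\le R/h=O_h(\zeta'^2U\ln U)$.

If $|b|_{[N]}\ge U^2$ had probability at least $\delta'$, Lemma 4 would give
$$\zeta'U^2/\sqrt{\operatorname{Var}S_N}\le1+\ln(2T^2),$$
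which is false for large $T$. This event therefore contributes at most
$$\sqrt{\delta'\,\mathbb E|b|^2}\le\sqrt{13\kappa k^2+k/T}\le hk/4$$
to $\mathbb E|b|_G$. It follows that $\mathbb P(|b|_G\ge1)\ge hk/(4U^2)\ge U^{-3}$, which proves (18).

From now on, $\zeta\ge0$ is given by $\bar\Phi(\zeta)=2\delta/\alpha$. Since $2\delta/\alpha\le2\delta U^3$, inequality (2) implies
$$\Lambda\le(1+h)\zeta^2/2+4\ln U.\tag{19}$$

#### Privacy forces filtered noise to be large

Let $(\ln U)^2\le u\le(1-h)U$. Let $a\ge0$ be a bounded function supported on $[hu,u]$, with $\|a\|_1>0$. Define the nonnegative filter
$$\varphi(s)=\int a(x)\,r_x^{|s|}\,dx .$$
For $t\in[N]$, let $\varphi_t(s)=\varphi(s-t)\mathbf 1\{s\le N\}$. Let $\bar\sigma^2$ be the average of $\operatorname{Var}\langle\varphi_t,W\rangle$ over $t\in[N]$.

By Markov's inequality, the set $G$ of all $t$ with variance at most $\bar\sigma^2/(1-h)$ has at least $hN$ elements. Cut $[N]$ into blocks of length $\lceil hTe^{-u}\rceil$, and select one element of $G$ from each block that meets $G$. At most $m=2e^u/h$ elements are selected.

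Suppose that $b_s=1$ for some $s\in G$. The selected element $t$ of the same block has $|s-t|\le hTe^{-u}$. By (5),
$$\langle\varphi_t,b\rangle\ge\varphi(s-t)\ge e^{-h}\|a\|_1 .$$
By (18), Lemma 4 applies with $\mu=e^{-h}\sqrt{1-h}\,\|a\|_1/\bar\sigma$. It gives
$$\zeta\mu+\mu^2/2\le u+3\ln U+O_h(1)\le(1+h)u .$$
Using the two terms on the left separately, we find
$$\bar\sigma^2\ge(1-O(h))\,\|a\|_1^2\max\left\{\frac{\zeta^2}{u^2},\frac1{2u}\right\}.\tag{20}$$

#### Averaging over all shifts

The covariance of $W$ is arbitrary, but the average over $t$ is controlled by a single spectral measure. Define
$$\nu(d\omega)=\frac1{2\pi N}\,\mathbb E\Big|\sum_{s\le N}S_se^{is\omega}\Big|^2d\omega,\qquad F(x)=\int\operatorname{sech}(y-x)\,\nu(d\omega).$$
By Parseval's identity,
$$\int_{\mathbb R}F(x)\,dx=\frac\pi N\sum_{s\le N}\operatorname{Var}S_s\le\frac{\pi\mathcal E}{1-h}.\tag{21}$$
Summation by parts gives
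$$\langle\varphi_t,W\rangle=\sum_{s\le N}\big(\varphi(s-t)-\varphi(s+1-t)\big)S_s+\varphi(N+1-t)S_N.\tag{22}$$

Sum the variance of the first term over all $t\in\mathbb Z$ and divide by $N$. By Parseval's identity, the result is $\int(w\hat\varphi)^2d\nu$, where $\hat\varphi=\int a(x)P_x\,dx$. On the support of $a$ we have $\lambda_x\le T^{-h}$. So (6) and Cauchy–Schwarz give
$$(w\hat\varphi)^2\le(1+h)\,\pi\int a(x)^2\operatorname{sech}(y-x)\,dx .$$

For the second term, (5) and the triangle inequality give $\sum_s\varphi(s)^2\le4Te^{-hu}\|a\|_1^2$. We combine the two terms of (22) with $(p+q)^2\le(1+h)p^2+(1+1/h)q^2$ and obtain
$$\bar\sigma^2\le(1+h)^2\pi\int a^2F+O_h(\mathcal Ee^{-hu})\,\|a\|_1^2 .$$

The last term is negligible. Indeed, (19) gives $\mathcal E\le R=O(U(1+\zeta^2))$, and $e^{-hu}\le e^{-h(\ln U)^2}=o(U^{-3})$. The maximum in (20) is at least $(1+\zeta^2)/(2U^2)$. For large $T$, we conclude that
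$$\pi\int a(x)^2F(x)\,dx\ge(1-O(h))\,\|a\|_1^2\max\left\{\frac{\zeta^2}{u^2},\frac1{2u}\right\}.\tag{23}$$

#### Adding up the scales

Put $u_0=(\ln U)^2$ and $u_1=hU/2$. First take $u=(1-h)U$ and $a=1$ on $[hu,u]$. Since $hu\ge u_1$, inequality (23) gives
$$\pi\int_{u_1}^UF(x)\,dx\ge(1-O(h))\,\frac U2.\tag{24}$$

Next, for each $u\in[u_0,u_1]$, take $a(x)=x$ on $[hu,u]$. Then (23) gives
$$\pi\int_0^ux^2F(x)\,dx\ge(1-O(h))\,\frac{\zeta^2u^2}4 .$$
Multiply by $2u^{-3}$ and integrate over $u\in[u_0,u_1]$. Because $\int_x^\infty2u^{-3}du=x^{-2}$, this yields
$$\pi\int_0^{u_1}F(x)\,dx\ge(1-O(h))\,\frac{\zeta^2}2\ln\frac{u_1}{u_0}\ge(1-O(h))\,\frac{\zeta^2}2\ln U.\tag{25}$$

The ranges of integration in (24) and (25) do not overlap. Adding them and using (21) and (19) gives
$$\pi^2\mathcal E\ge(1-O(h))\left(\frac U2+\Lambda\ln U-4(\ln U)^2\right)\ge(1-O(h))\,\pi^2R .$$
Together with Section 5.4, this proves part (b) and completes the proof of the theorem. ∎

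## 6 Discussion and conclusion

We have determined how small the error of private training can be when the sampler and the Gaussian noise are chosen together. The term $k^2\ln(1/\delta)/\varepsilon^2$ is already needed to protect one running sum. Releasing all $T$ sums adds a cost of order $\ln T+\ln(1/\delta)\ln\ln T$, which does not grow with $k$ or $1/\varepsilon$. With fixed batches and a single pass, releasing all sums instead multiplies the error by a factor of order $\ln^2T$.

Two points limit the scope of the result. First, the sharp constant becomes visible only when $R$ dominates $k^2\ln(1/\delta)/\varepsilon^2$. This requires extremely large $T$, and we have not optimized $B_\eta$ or $T_\eta$. At practical sizes, the theorem does not replace numerical optimization of the matrix. Second, the lower bound concerns additive Gaussian noise and the error of the running sums. It is not a lower bound on the test loss of arbitrary private learners.

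Several questions remain. We have not shown that random allocation is the only optimal sampler, and it would be useful to know whether shuffling or Poisson sampling reaches the same constant. Momentum and learning rate schedules lead to weighted running sums, for which the profile (8) would have to be adapted. Finally, it is open whether non-Gaussian noise can remove the factor $\ln\ln T$.
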